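# Learning with a Few Sign Queries: Regret Exponents for One Resource and a Barrier for Many

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang et al. learn control signals for $K$ network resources, each with $Q$ candidate values, from one aggregate score per timestep. They also consult an oracle that reports whether the estimate of each latent utility is too high or too low. We ask how far the minimax regret over $T$ timesteps falls when this oracle is exact but may be called only $m$ times. For one resource, fixed $m$ and long horizons, the regret is $Q^{\alpha_m}\sqrt T$ up to a factor polylogarithmic in $Q$. The exponents $\alpha_0,\alpha_1,\ldots$ are $\frac12,\frac13,\frac2{11},\frac4{39},\frac8{139},\ldots$, and they decay like $\lambda^{-m}$ with $\lambda=(3+\sqrt{17})/4$. For one resource and long horizons, $\log_\lambda\log_2Q+2\log_3(1/\varepsilon)\pm O(1)$ queries are necessary and sufficient for regret $\varepsilon\sqrt T$, where $0<\varepsilon\le1$. With two or more resources, in contrast, the regret stays at its query-free order $K\sqrt{QT}$ whenever $T\ge K^2Q(2Q+1)^{2m-2}$. For each fixed $m\ge1$, this horizon threshold has the right order.**

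***Index Terms*—Multi-armed bandits, side information, sign queries, minimax regret**

## I. Introduction

A network controller that tunes its signals from user satisfaction scores pays for every signal that it tries. To reduce this cost in the open radio access network, Zhang et al. [1] add an inner loop to their bandit algorithm. The loop proposes an estimate $\mathbf v$ of the latent utility vector $\mathbf u$, obtains the coordinatewise signs of $\mathbf u-\mathbf v$, and cuts a confidence ellipsoid. Their gap-dependent regret bound records the benefit in a factor $\Lambda\le1$ that depends on the realized cuts. They also note that the system may be able to answer only a limited number of these queries.

This raises a question: *how much regret can $m$ sign queries save, under the best possible choice of their timing and thresholds?* Bisection suggests a constant factor per query, so that about $\log Q$ queries would remove the dependence on the number $Q$ of candidate signals. This guess is too pessimistic for one resource and too optimistic for several.

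There are two main **research challenges**.

*Scores and signs depend on each other.* Scores tell the learner where to put its thresholds. Signs tell it how long it can safely collect scores. A lower bound must cover every interleaving of the two.

*Signs are exact.* Arbitrarily close instances can give different answers, so the usual relative-entropy argument does not apply directly.

We make the following **technical contributions**. Define

$$f_0=g_0=1,\qquad f_{j+1}=\tfrac12f_j+g_j,\qquad g_{j+1}=f_j+g_j. \tag{1}$$

Let $\lambda=(3+\sqrt{17})/4$ be the leading eigenvalue of this recurrence, let $\kappa=\log_\lambda3\approx1.904$, and put

$$\psi=\psi(Q,m)=Q^{1/f_m}\min\{1,\;3^{-m}(\log_2Q)^\kappa\}. \tag{2}$$

First, for one resource, we give an algorithm with regret $O(\sqrt{T\psi}\,\ln^3(2+\psi))$ for all $Q$, $T$ and $m$ (Theorem 1). A single query already lowers the exponent of $Q$ from $1/2$ to $1/3$.

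Second, for one resource, we prove a lower bound $\Omega(\sqrt{T\psi})$ whenever $T\psi\ge CQ^2$ (Theorem 2). All constants are independent of $m$, so the bounds match up to an absolute constant once $m\ge\log_\lambda\log_2Q$. For fixed $m$ they give these exponents.

| Queries $m$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Exponent $\alpha_m=1/(2f_m)$ | $1/2$ | $1/3$ | $2/11$ | $4/39$ | $8/139$ |

Finally, for $K\ge2$ resources, no fixed number of queries improves the order of the regret at long horizons (Theorem 3). Aggregate scores cannot reveal the absolute utility of any single resource, so they cannot tell the learner where to put its thresholds.

Section II reviews earlier work and Section III defines the model. Sections IV–VI prove the three theorems, and Section VII concludes.

## II. Related Work

**Bandits with side information.** Without queries, the minimax regret of a $Q$-armed bandit is $\Theta(\sqrt{QT})$ for $T\ge Q$ [2], [3]. Our oracle comes from [1], which is the closest work, although we use none of its results. Other work supplies information about the means in advance, such as an interval for each mean [5], or the optimal mean and a bound on the gap [6]. Our learner chooses what to ask and when.

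**Bandits with queries.** Bhaskara et al. [7] let the learner compare a few realized rewards before playing. Russo et al. [8] and Bacchiocchi et al. [9] study a budget of queries that reveal the best action of the current round. In one-bit best-arm identification [10], thresholds are applied to individual samples. All these queries concern realized rewards. Ours concern the means, which is why a constant number of them can change the exponent. We know of no earlier minimax bounds for a budget of such queries.

**Finding a maximum with thresholds.** Gao et al. [11] count the individual unary predicates needed to find a maximum. Blumrosen, Nisan and Segal [12] study auctions with few bits per bidder and show the value of giving bidders different thresholds, an idea used in our Lemma 2. Valiant [13] proves a $\log\log$ round bound for parallel comparisons. These models have no costly noisy samples, and it is the interaction with such samples that produces (1).

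**Techniques.** Our algorithm uses phased elimination [14] and the subsampling of arms familiar from many-armed bandits [15], [16]. The nested instances in our lower bound follow the pattern of round elimination [17]. We borrow from batched bandits [18] the device of examining the first epoch that runs too long. The multi-resource model is an additive factored bandit [19]. There we run one learner per resource, as in the sparring reduction [20], and use a leave-one-out argument like that of [21].

## III. Problem Model

There are $K$ resources with $Q\ge2$ candidate signals (arms) each. The unknown utility vector is $\mathbf u\in[0,1/K]^{K\times Q}$. At each timestep $t\in[T]$, the learner picks an arm $q_{kt}$ for every resource $k$. It then observes a fresh score $U_t\in[0,1]$, drawn from a distribution that depends only on the chosen arms and has mean $\sum_ku_{kq_{kt}}$. One timestep corresponds to one outer-loop period of [1]. The horizon $T$ is known.

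At any time, the learner may make a **sign query**. It chooses thresholds $\mathbf v\in\mathbb R^{K\times Q}$ and receives $\operatorname{sign}(u_{kq}-v_{kq})$ for all $k,q$. We say that an arm *accepts* its threshold if $u_{kq}\ge v_{kq}$. The minimax regret is

$$\mathrm{Reg}_K(Q,T,m)=\inf\sup\ \mathbb E\sum_{t\le T}\sum_{k\le K}\Big(\max_qu_{kq}-u_{kq_{kt}}\Big).$$

The infimum is over randomized learners that make at most $m$ queries, and the supremum is over instances.

Besides the inequalities of Hoeffding and Pinsker, we use one published result.

**Fact 1** ([3], [4])**.** *There is an $n$-armed bandit algorithm such that $\max_q\mathbb E\sum_{t\le T}(r_{tq}-r_{tq_t})\le C\sqrt{nT}$ for all reward vectors $r_t\in[0,1]^n$, even if they depend on its past choices.*

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. From (1),

$$f_j\le g_j\le2^j,\qquad f_{j+1}\ge f_j+\tfrac12,\qquad f_j=\Theta(\lambda^j).$$

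## IV. Learning with a Budget of Sign Queries

Here $K=1$. Fix a scale $R>0$, which will be the target regret, and write $x_q=Ru_q$. Let $q^*$ be a best arm and $x^*$ its value. The *gap* of arm $q$ is $x^*-x_q$. The *duration* of a set of pulls is their number divided by $R^2$. Their *cost* is their regret divided by $R$, that is, duration times gap. Let $N(z)=|\{q:x_q\ge z\}|$.

### A. Locating the Best Utility

**Intuition for the recurrence.** Consider $n$ arms hidden at height $h$ above the others. Random thresholds in a window of width $h'$ overlook this group only if $nh\lesssim h'$. Sampling among $n'$ candidates is safe for a duration of about $1/n'$, since a candidate at height $n'$ might still be undetected. Such sampling overlooks the group only if $nh^2\lesssim n'^2$. One extra query should therefore take us from $(n,h)$ to $(n',h')=(h\sqrt n,nh)$. Starting from $n=h=\rho$ gives the exponents (1).

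To make this precise, fix $\rho\ge2$ and a large absolute constant $C_0$. Set

$$\ell_j=C_02^j\ln\rho,\quad n_j=\rho^{f_j}\ell_j^2,\quad s_j=\rho^{f_j}\ell_j^6,\quad h_j=\rho^{g_j}\ell_j^6,\quad W_j=4s_jh_j.$$

For $j\ge1$, direct substitution gives $h_{j-1}\le s_j$, $W_{j+1}\ge2W_j$, and

$$4\ell_jh_j\le n_{j-1}h_{j-1},\qquad1024\,\ell_js_j^2\le n_{j-1}h_{j-1}^2,\qquad20\ln(2W_{j+1})\le\ell_j. \tag{3}$$

Algorithm 1 keeps a level $L$ and a leader $a$. Its stage $j$ aims to establish

$$\mathcal I_j:\quad L\le x_a,\qquad x^*\le L+W_j,\qquad N(L+y)\le n_{j-1}(h_{j-1}/y)^2\ \text{ for }1\le y\le h_{j-1}.$$

---

**Algorithm 1: LOCATE**

**Input:** $R$, $\rho$, and $J\ge1$ with $n_J\ge Q$.

**Initialize:** $L=0$, and $a$ is any arm.

For $j=J,\ldots,1$, write $\ell,n,s,h$ for $\ell_j,n_j,s_j,h_j$ and run the following stage.

1. Draw independent uniform variables $\theta_q\in[0,1]$ for $q\in[Q]$.
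2. If $j=J$, set $F=0$ and $Y=[Q]$, and put $A_d=[Q]$ for $d\ge2s$. Let $D$ be the least power of two that is at least $\max\{R,W_{J+1}\}$.
3. If $j<J$:
   - Set $F=L+h$ and $y_q=\max\{1,h\theta_q\}$. Query the thresholds $L+y_q$, and let $Y$ be the set of accepting arms.
   - If $Y\ne\emptyset$, raise $L$ to the largest accepted threshold and make its arm the leader.
   - If $|Y|>nh^2$, end the stage.
   - Put $A_d=\{q\in Y:y_q\ge hs/d\}$ for $d\ge2s$. Let $D$ be the least power of two that is at least $W_{j+1}$.
4. For $d<2s$, put $A_d=\{q\in Y:\theta_q\ge1-d^2/(8s^2)\}$.
5. For $d=D,D/2,\ldots,1/4$, run *phase $d$* on the arms of $A_d$ not yet discarded in this stage:
   - Pull each arm $\lceil\ell(d)R^2/d^2\rceil$ times, where $\ell(d)=\max\{\ell,20\ln d\}$. Let $\hat x_q$ be $R$ times its sample mean. If $d\ge R$, skip the pulls and set $\hat x_q=0$.
   - If $\max_q\hat x_q-d>L$, make a maximizer the leader and set $L\leftarrow\min\{\max_q\hat x_q-d,\ L+4d\}$.
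   - Discard every arm with $\hat x_q+d<\max\{L,F\}$.

**Output:** $(L,a)$.

---

The sets $A_d$ shrink as $d$ decreases. The size test in step 3 and the cap $L+4d$ in step 5 only limit the damage after an unlikely error. We analyze the algorithm without a horizon, since stopping at time $T$ can only reduce its regret.

**Lemma 1.** *LOCATE makes $J-1$ queries and has expected regret at most $CR$. There is a random variable $B\in\{0\}\cup[1,\infty)$ with $\mathbb EB^3\le C$ such that:*

- *if $B=0$, the output satisfies $\mathcal I_1$;*
- *if $B>0$, then $|x^*-L|\le CB$ and $x^*-x_a\le CB$.*

*Proof of Lemma 1.* A *failure* occurs if an estimate in phase $d$ errs by more than $d$, or if stage $j$ ends without $\mathcal I_j$. Consider a stage $j$ with no earlier failure, and let $L_0$ be its initial level. If $j<J$, then $\mathcal I_{j+1}$ gives $|Y|\le N(L_0+1)\le nh^2$, so the stage does not end early. Call arm $q$ *high* if $x_q\ge F$, and *low* otherwise. Every high arm belongs to $Y$.

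*Step 1: consequences of accurate estimates.* Suppose that all estimates so far are accurate. An arm entering phase $d$ has $x_q\le L+4d$. For $d=D$ this follows from $x^*\le L+D$, and for $d<D$ it follows inductively from the update in phase $2d$. So the cap is inactive, and:

- (a) $L\le x_a$ at all times.
- (b) After phase $d$, every high arm in $A_d$ has $x_q\le L+2d$. Indeed, it was either just estimated or discarded earlier with $x_q<L$.
- (c) Every arm entering phase $d<D$ has $x_q\ge\max\{L,F\}-4d$.

If $q^*$ is low, put $d^*=0$. Otherwise let $d^*$ be the least power of two $d\ge2s$ with $q^*\in A_d$. Then $d^*$ depends only on $\theta_{q^*}$, and

$$d^*\le2s\max\{2,\min\{h,1/\theta_{q^*}\}\}\le2sh,\qquad\mathbb Ed^*\le Cs\ell.$$

Every arm entering phase $d$ has gap at most $8d+2d^*$. For $d=D$, the gap is at most $D$. For $d<D$ and low $q^*$, use (c). For $d<D$ and high $q^*$, combine (c) with (b) at phase $\max\{2d,d^*\}$.

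At the end of the stage, $x^*\le L+\max\{h,2d^*\}\le L+W_j$. This gives the first two parts of $\mathcal I_j$.

*Step 2: cost.* Let $j<J$ and $d\ge2s$, and put $y=\max\{1,hs/d\}$. By $\mathcal I_{j+1}$,

$$\mathbb E|A_d|\le\sum_{q:\,x_q\ge L_0+y}\min\Big\{1,\frac{x_q-L_0}h\Big\}=\frac1h\Big(yN(L_0+y)+\int_y^hN(L_0+t)\,dt\Big)\le\frac{2nh}y\le\frac{2nd}s.$$

For $d<2s$, we have $\mathbb E|A_d|\le N(L_0+h/2)\,d^2/(8s^2)\le nd^2/(2s^2)$. Both final bounds also hold for $j=J$, because $Q\le n$.

Pulling $q^*$ costs nothing, and $A_d\setminus\{q^*\}$ is independent of $d^*$. So a phase $d\le2W_{j+1}$, counted only if no failure precedes it, has expected cost at most

$$\frac{2\ell}{d^2}\,\mathbb E|A_d|\,(8d+2\mathbb Ed^*)\le\frac{C\ell^2n}s.$$

By (3), there are at most $\ell$ such phases. Larger phases occur only for $j=J$, and together they cost at most $\sum_dCn\ell(d)/d\le Cn\ell/s$. The stage therefore costs at most $C\ell^3n/s=C/\ell_j$. These costs sum over $j$ to at most $C$.

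*Step 3: the counting bound.* Let $L_1$ be the level at the end of the stage. Fix a power of two $y\in[1,h_{j-1}]$.

Put $r=\lceil\ell h/y\rceil$, and let $z$ be the $r$th largest value of a low arm. If $z$ does not exist or $z<L_0+y$, fewer than $r$ low arms reach $L_1+y$. Otherwise, each of the top $r$ low arms has $L_0+h\theta_q\in(z-y,z]$ with probability $y/h$. Such an arm accepts, since $z\ge L_0+1$, and this forces $L_1>z-y$. Thus, except with probability $e^{-\ell}$, at most $\ell h/y$ low arms reach $L_1+y$.

For high arms, put $d=y/4<2s$ and $r=\lceil8\ell s^2/d^2\rceil$. If there are at least $r$ high arms, one of the top $r$ lies in $A_d$ except with probability $e^{-\ell}$. By (b), at most $128\ell s^2/y^2$ high arms then reach $L_1+y$.

Rounding a general $y\in[1,h_{j-1}]$ down to a power of two and using (3), we get

$$N(L_1+y)\le\frac{2\ell h}y+\frac{512\ell s^2}{y^2}\le\frac{n_{j-1}h_{j-1}^2}{y^2}.$$

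*Step 4: failures.* Put $B=0$ if no failure occurs. If the first failure is in a phase $d>2W_{J+1}$, put $B=d$. By Hoeffding's inequality, this has probability at most $2Qd^{-40}\le d^{-10}$. For any other first failure in stage $j$, put $B=2W_{j+1}$. By Step 3 and (3), this has probability at most

$$2\ell nh^2e^{-2\ell}+2\ell e^{-\ell}\le e^{-\ell/2}\le(2W_{j+1})^{-10}.$$

Hence $\mathbb EB^3\le C$.

Just before the first failure, Step 1 gives $0\le x^*-L\le CB$. The leader and all arms still in play have gap at most $CB$. The level never decreases, and every arm used in a later stage has accepted a threshold above it. So all later leaders and pulled arms have gap at most $CB$.

From phase $d$ onward, the cap lets $L$ rise by at most $8d$ in the current stage. In a later stage $i$, it rises by at most $17W_{i+1}$. Thus $|x^*-L|\le CB$ at the end. Finally, the size test bounds the duration of any stage $i$ by $C\ell_in_ih_i^2\le CW_{i+1}^2$. The cost after the first failure is therefore at most $CB^3$. □

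### B. Selecting an Arm by Queries Alone

Any queries left after LOCATE can reduce the error by a factor of three each, at a total loss that does not depend on $Q$.

**Lemma 2.** *Suppose that we know $L$, $b$ and an arm $a$ with $L\le x_a\le x^*\le L+b$. Then $m'$ queries suffice to return an arm with expected gap at most $Cb\,3^{-m'}$.*

*Proof of Lemma 2.* We maintain such a bracket $[L,L+b]$, such an arm $a$, and a set $S$ that contains a best arm. Initially $S=[Q]$. Let $\Phi=b\,3^t$, where $t$ counts the queries used. If $|S|=1$, return its arm. If too few queries remain for the next move below, return $a$, whose gap is at most $81\Phi\,3^{-m'}$.

*While $|S|\ge60$.* Give the arms of $S$ independent uniform thresholds in the bracket. Let $L'$ be the largest accepted one, or $L$ if there is none. Then query $S$ at the common threshold $L'+b/18$. If no arm accepts, adopt the bracket $[L',L'+b/18]$ and the arm that certifies $L'$. This halves $\Phi$. Otherwise keep the bracket and replace $S$ by the accepting arms. This multiplies $\Phi$ by 9.

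Let $z$ be the 60th largest value in $S$. Sixty arms can accept the second query only if $z\ge L+b/18$ and none of the top 60 arms drew a threshold in $(z-b/18,z]$. This has probability at most $e^{-60/18}<1/18$. If we divide $\Phi$ by 18 when $|S|$ first drops below 60, each move multiplies it by at most $\frac12+\frac9{18}=1$ in expectation. So this part increases $\mathbb E\Phi$ by a factor of at most 18.

*Subdivision.* Let $r\in\{2,3\}$. Cut a working interval, initially the bracket, into $r+1$ equal parts. Assign the cut points to $r$ distinct arms of $S$. If one arm rejects and another accepts a higher threshold, remove the former from $S$. Otherwise pass to the part that lies above all accepted and below all rejected cut points. We always know an arm at or above the left endpoint, and an arm $p\in S$ at or below the right endpoint.

*Verification.* Query $S\setminus\{p\}$ at the right endpoint. If some arm accepts, remove $p$. Otherwise the working interval is a valid bracket.

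*While $3\le|S|<60$.* Perform four subdivisions with $r=3$ and one verification. If an arm is removed, stop this block and keep the old bracket. This happens at most 57 times. Every other block shrinks $b$ by $4^4>3^5$. So this part increases $\Phi$ by at most an absolute factor.

*When $|S|=2$.* Spend all but one of the remaining queries on subdivisions with $r=2$, and then verify. Either we identify a best arm, or we obtain a bracket of width $3\Phi\,3^{-m'}$. □

### C. Regret Analysis

**Theorem 1** (Upper Bound)**.** *For all $Q\ge2$, $T\ge1$ and $m\ge0$,*

$$\mathrm{Reg}_1(Q,T,m)\le C\sqrt{T\psi}\,\ln^3(2+\psi).$$

The bound has two regimes. Each of the first $\log_\lambda\log_2Q$ queries divides the exponent of $Q$ by about $\lambda$. Each later query divides the bound by about $\sqrt3$. Neither regime has a factor $\log T$.

*Proof of Theorem 1.* For $m=0$, use Fact 1. Now let $m\ge1$.

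*Case 1: $Q^{1/f_m}\ge2$.* Then $3^m\le C(\log_2Q)^\kappa$, so $\rho:=Q^{1/f_m}\le C\psi$. Run LOCATE with $J=m$ and $R=\sqrt{Th_0}$. Make the last query at the common threshold $L+h_0$. Then run the algorithm of Fact 1 on the accepting arms together with $a$.

If $B=0$, this set has at most $n_0+1$ arms and contains an arm of gap at most $h_0$. If $B>0$, all its arms have gap at most $CB$. The regret is thus at most

$$CR+C\sqrt{(n_0+1)T}+(h_0+C\,\mathbb EB)\,T/R\le C\sqrt{Th_0}\le C\sqrt{T\rho}\,\ln^3\rho.$$

*Case 2: $Q^{1/f_m}<2$.* Let $\rho=2$, and let $J\ge1$ be least with $2^{f_J}\ge Q$. Then $J\le m$ and $3^J\le C(\log_2Q)^\kappa$. So $m'=m-J+1$ satisfies $3^{-m'}\le C\psi$. Run LOCATE with $R=\sqrt{T3^{-m'}}$, which leaves $m'$ queries. Since $W_1$ is now a constant, both $|x^*-L|$ and $x^*-x_a$ are at most $C(1+B)$.

For $i=1,2,\ldots$, query the common thresholds $L-3^i$ and $L+3^i$, until some arm accepts the first and none accepts the second. The required $i$ satisfies $3^i\le C(1+B)$. If $2i\le m'$, apply Lemma 2 with the remaining queries, which gives expected gap at most $C\,27^i3^{-m'}$. If the queries run out first, choose $a$, whose gap is at most $C(1+B)9^i3^{-m'}$.

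Overall, the expected gap is at most $C3^{-m'}\mathbb E(1+B)^3\le C3^{-m'}$. Playing the chosen arm until time $T$ gives total regret at most $CR+C3^{-m'}T/R\le CR$. □

## V. A Lower Bound for Every Query Schedule

**Theorem 2** (Lower Bound)**.** *There are absolute constants $c,C_1>0$ such that, for all $Q\ge2$, $m\ge0$ and $T\ge C_1Q^2/\psi$,*

$$\mathrm{Reg}_1(Q,T,m)\ge c\sqrt{T\psi}.$$

The hard instances have Bernoulli scores and consist of nested groups of arms. Each query uncovers at most one more group. A learner that samples long enough to find the next group by itself risks missing a single much better arm. When only two arms remain, each query can at best trisect the range of their common value.

*Proof of Theorem 2.* Let $\gamma$ be a sufficiently small absolute constant and put $\gamma_j=\gamma2^{-j}$. In this proof $C$ does not depend on $\gamma$, while $C_\gamma$ and $c_\gamma$ may.

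*Step 1: parameters.* Redefine

$$\rho=\max\{2\gamma^{-6},Q^{1/f_m}\},\qquad n_j=\lfloor\gamma_j^6\rho^{f_j}\rfloor,\qquad h_j=\gamma_j^6\rho^{g_j}.$$

Both sequences grow by a factor of at least 32 per step. By (1),

$$2\le n_j\le h_j,\qquad n_{j-1}h_{j-1}\le C\gamma_j^6h_j,\qquad n_{j-1}h_{j-1}^2\le C\gamma_j^6n_j^2. \tag{4}$$

Let $J$ be the largest $j\le m$ with $n_j\le Q$, and put $m'=m-J$. If $m'>0$, then $\rho=2\gamma^{-6}$, $n_0=2$ and $n_{J+1}>Q$. The last inequality gives $3^J\ge c_\gamma(\log_2Q)^\kappa$. Whether or not $m'>0$, we therefore have $\rho3^{-m'}\ge c_\gamma\psi$. Put $\eta=\gamma^3$ if $m'>0$, and $\eta=0$ otherwise.

For $j=J,J-1,\ldots,-m'$, *epoch $j$* is the period in which exactly $J-j$ queries have been made. Assign it a duration $\tau_j$ and a gap $\Delta_j$:

$$\begin{aligned}\tau_j&=\gamma_j^{-4}/n_j,&\Delta_j&=\gamma_j^3n_j&&(0\le j\le J),\\ \tau_{-i}&=3^i/w_i^2,&\Delta_{-i}&=\gamma\eta w_i3^{-i}&&(1\le i\le m'),\end{aligned}$$

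where $w_i=0.9^{\min\{i,m'-i\}}$. The gaps $\Delta_j$ increase with $j$. Summing geometric series gives

$$\sum_iw_i\le20,\qquad\sum_j\tau_j\le\frac{C_\gamma3^{m'}}\rho,\qquad\sum_j\frac1{\tau_j\Delta_j}\le C_\gamma. \tag{5}$$

Set $R^2=T/(2\sum_j\tau_j)$, so that $R^2\ge c_\gamma T\psi$. For large $C_1$ we have $R\ge24Q$. Then $t_j=\lceil\tau_jR^2\rceil\le2\tau_jR^2$, and $\sum_jt_j\le T$. Hence in every run some epoch $j$ reaches $t_j$ pulls. Let $\sigma$ be the first time this happens, and let $\hat\jmath$ be that epoch.

*Step 2: instances and a reference run.* Let $G_J=[n_J]$. For $j=J-1,\ldots,0$, let $G_j$ be a uniform $n_j$-subset of $G_{j+1}$. Let $I$ be uniform in $G_0$. Independently, draw $z_j$ uniformly from $[0,h_j]$ and $z$ uniformly from $[0,\eta]$. Define

$$x^{(j)}=\sum_{i=j}^{J-1}z_i\mathbf 1_{G_i}\quad(0\le j\le J),\qquad x=x^{(0)}+z\mathbf 1_{G_0}.$$

For $1\le i\le m'$, obtain $x^{(-i)}$ from $x$ by rounding $z$ down to a multiple of $\eta2^{-i}$.

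*Instance $j$* is the vector $x+\Delta_je_I$. Here a vector $y$ stands for Bernoulli arms with means $\frac12+y_q/R$, and thresholds are rescaled in the same way. By (4), all coordinates lie in $[0,4Q]$, so all means lie in $[\frac12,\frac23]$. In instance $j$, every arm other than $I$ has gap at least $\Delta_j$.

Fix a learner, extended arbitrarily to inconsistent answers. In the *reference run*, scores in epoch $j$ are drawn from $x^{(j)}$. The query that opens epoch $j$ is answered from $x^{(j)}$ if $j\ge0$, and from $x$ if $j<0$. Below, $\mathbb P$ and $\mathbb E$ refer to this run. It has two useful properties:

- Through epoch $j\ge0$, including the thresholds of the next query, it depends on the hidden variables only through $(G_i,z_i)_{i\ge j}$.
- Given $G_0$, it is independent of $I$.

*Step 3: the answers agree.* We claim that, with probability at least $1-C\gamma$, the following holds for all $j$ at once: the answers given through epoch $j$ are correct for instance $j$.

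Consider the query $\mathbf v$ that opens an epoch $j\ge0$, and put $y=x-x^{(j)}+\Delta_je_I$. This vector is nonnegative and supported on $G_j$. Every instance $j'\le j$ lies coordinatewise between $x^{(j)}$ and $x^{(j)}+y$. So a sign can be wrong for one of them only if $v_q\in[x_q^{(j)},x_q^{(j)}+y_q]$ for some $q\in G_j$. Neither $\mathbf v$ nor $y$ depends on $z_j$. By (4), this event has probability at most

$$\frac{\mathbb E\|y\|_1}{h_j}\le\frac{\sum_{0\le i<j}n_ih_i+2\eta+\Delta_j}{h_j}\le C\gamma_j.$$

For the negative epochs, generate the scores by thresholding independent uniform variables, and fix all randomness except $z$. We build a partition of $[0,\eta]$ into $M_i$ intervals, in whose interiors the run through epoch $-i$ is constant. We start with $M_0=1$. Since $|G_0|=2$, the next query cuts each interval at most twice. The finer rounding adds at most $2^i$ cuts in total. Hence $M_i\le3M_{i-1}+2^i$, which gives $M_i\le3^{i+1}-2^{i+1}$.

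If $[z,z+\Delta_{-i}]$ lies in the interior of one of the $M_i$ intervals, then the queries opening epochs $-1,\ldots,-i$ are answered correctly for instance $-i$. This fails with probability at most $3^{i+1}\Delta_{-i}/\eta=3\gamma w_i$. Summing over $j$ and $i$ proves the claim.

*Step 4: the scores have comparable likelihoods.* For $t\le\sigma$, let $q_t$ be the pulled arm, $j(t)$ its epoch, and $p_t$ its reference mean. Put

$$\xi_t=\frac{U_t-p_t}{p_t(1-p_t)},\qquad\delta_t=\frac{(x-x^{(j(t))})_{q_t}}R,\qquad\beta_t^j=\frac{\Delta_j}R\,\mathbf 1\{q_t=I,\ j(t)\ge j\}.$$

In epoch $j\ge1$, the pulled arm lies in $G_{j-1}$ with conditional probability at most $n_{j-1}/n_j$. The vector $x-x^{(j)}$ vanishes outside $G_{j-1}$ and is at most $3h_{j-1}$ on it. Using (4) and $\tau_{-i}\le(3/0.81)^i$ for $i\ge1$, we get

$$\mathbb E\sum_{t\le\sigma}\delta_t^2\le\sum_{j=1}^J18\tau_j\frac{n_{j-1}h_{j-1}^2}{n_j}+\sum_{i=0}^{m'}2\tau_{-i}\eta^24^{-i}\le C\gamma^2.$$

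Similarly, the arm pulled in an epoch $i\ge0$ equals $I$ with conditional probability at most $1/n_i$. Therefore

$$\begin{aligned}\mathbb E\sum_{t\le\sigma}(\beta_t^j)^2&\le2\Delta_j^2\sum_{i\ge j}\frac{\tau_i}{n_i}\le C\gamma_j^2&&(j\ge0),\\ \mathbb E\sum_{t\le\sigma}(\beta_t^{-i})^2&\le2\Delta_{-i}^2\sum_{j\ge-i}\tau_j\le C\gamma^2(4/9)^i&&(i\ge1).\end{aligned}$$

Given the hidden variables and the learner's coins, the $\xi_t$ are martingale differences with $|\xi_t|\le3$. With all sums over $t$ running to $\sigma$, the variable

$$Z=\Big(\sum_t\xi_t\delta_t\Big)^2+\sum_t\delta_t^2+\sum_j\Big[\Big(\sum_t\xi_t\beta_t^j\Big)^2+\sum_t(\beta_t^j)^2\Big]$$

therefore has $\mathbb EZ\le C\gamma^2$.

*Step 5: change of measure.* Let $E_j$ be the event that:

- $\hat\jmath=j$ and $Z\le1$;
- all answers before time $\sigma$ are correct for instance $j$;
- arm $I$ receives at most half of the first $t_j$ pulls of epoch $j$.

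At most one arm receives more than half of these pulls in epoch $\hat\jmath$. That arm equals $I$ with probability at most $\frac12$. By Steps 3 and 4, $\sum_j\mathbb P(E_j)\ge\frac12-C\gamma\ge\frac14$.

Fix hidden variables, coins and scores up to time $\sigma$ that realize $E_j$. Given the same scores in instance $j$, the learner receives the same answers and makes the same choices. The likelihood ratio of instance $j$ to the reference run is thus

$$\prod_{t\le\sigma}\big(1+\xi_t(\delta_t+\beta_t^j)\big)\ge e^{-2-18}.$$

Here we used $|\delta_t+\beta_t^j|\le\frac16$, the inequality $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, and $Z\le1$.

Such a run has regret at least $t_j\Delta_j/(2R)\ge R\tau_j\Delta_j/2$ in instance $j$. Hence, for every $j$,

$$\mathrm{Reg}_1(Q,T,m)\ge\tfrac12e^{-20}R\,\tau_j\Delta_j\,\mathbb P(E_j).$$

Divide by $\tau_j\Delta_j$, sum over $j$, and apply (5). This gives $\mathrm{Reg}_1(Q,T,m)\ge c_\gamma R\ge c_\gamma\sqrt{T\psi}$. □

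**Corollary 1.** *Let $0<\varepsilon\le1$ and $T\ge CQ^2/\varepsilon^2$. The least $m$ with $\mathrm{Reg}_1(Q,T,m)\le\varepsilon\sqrt T$ is*

$$\log_\lambda\log_2Q+2\log_3(1/\varepsilon)\pm O(1).$$

*Proof of Corollary 1.* Let $m_0=\log_\lambda\log_2Q$. For $m\ge m_0$ we have $\psi=\Theta(3^{m_0-m})$. For $m<m_0$ we have $\psi=2^{\Theta(\lambda^{m_0-m})}\ge c\,3^{m_0-m}$. Theorem 1 gives sufficiency. For $m\le m_0+2\log_3(1/\varepsilon)$ we have $\psi\ge c\varepsilon^2$, so Theorem 2 applies and gives necessity. □

## VI. Several Resources with One Aggregate Score

LOCATE uses scores to estimate absolute utilities. With two resources this is impossible. Adding a constant to all utilities of one resource and subtracting it from those of the other leaves every expected score unchanged.

**Theorem 3** (Multi-resource Barrier)**.** *Let $K,Q\ge2$, $m\ge1$ and $T\ge K^2$. Then*

$$c\min\Big\{K\sqrt{QT},\ \frac T{(2Q+1)^{m-1}}\Big\}\le\mathrm{Reg}_K(Q,T,m)\le CK\sqrt{T\min\big\{Q,\ m(T/K^2)^{1/(2m-1)}\big\}}.$$

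*In particular, $\mathrm{Reg}_K(Q,T,m)=\Theta(K\sqrt{QT})$ if $T\ge K^2Q(2Q+1)^{2m-2}$. This order is attainable without queries.*

For fixed $m$, the regret is thus $o(K\sqrt{QT})$ exactly when $T=o(K^2Q^{2m-1})$. With one resource, the number of queries needed for a given improvement does not grow with $T$. With two resources, any sufficiently large constant improvement needs a number that grows at least like $\log T/\log Q$ as $T\to\infty$.

*Proof of Theorem 3. Lower bound.* Pair the resources. If one is left over, give all its arms utility $1/(2K)$. Draw independent $z_i$ uniformly from $[0,1/(4K)]$ and independent $I_k$ uniformly from $[Q]$. For each paired resource $k$, set

$$u_{kq}=\frac1{2K}+(-1)^kz_{\lceil k/2\rceil}+\Delta\mathbf 1\{q=I_k\},\qquad\Delta=c\min\Big\{\sqrt{\frac QT},\ \frac1{K(2Q+1)^{m-1}}\Big\}.$$

Scores are Bernoulli. Their means lie in $[\frac12,\frac34]$ and do not depend on the $z_i$.

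Fix a paired resource $k$. Let $\varphi$ be the fraction of timesteps in which it uses $I_k$. Let $\mathbf u^0$ be $\mathbf u$ without the increment at $(k,I_k)$. Under $P_0$, both scores and answers come from $\mathbf u^0$. Under $P_1$, scores come from $\mathbf u$ and answers from $\mathbf u^0$.

Under $P_0$ the run is independent of $I_k$. So $\mathbb E_0\varphi=1/Q$ and $\mathrm{KL}(P_0\|P_1)\le C\Delta^2T/Q$. For small $c$, Pinsker's inequality gives $\mathbb E_1\varphi\le5/8$, as in [2].

Couple $P_1$ with the true run by using the same coins and the same uniform variables for the scores. The two runs agree until an answer differs. Fix all randomness except $z=z_{\lceil k/2\rceil}$. Only $2Q$ signs of a query depend on $z$, and each is monotone in $z$. Before query $i$, the $P_1$ run is therefore constant in the interior of each of at most $(2Q+1)^{i-1}$ intervals. Within each interval, the increment changes the answer only for a set of $z$ of length at most $\Delta$.

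The coupling thus fails with probability at most $8K\Delta(2Q+1)^{m-1}\le1/8$. So $\mathbb E\varphi\le3/4$ in the true run, and each paired resource contributes regret at least $\Delta T/4$.

*Upper bound.* Suppose that each resource runs its own copy of the algorithm of Fact 1 on a set $S_k$ of arms. For copy $k$, let $r_{tq}$ be the score that arm $q$ would earn together with the other copies' current choices. Their contributions cancel in expectation. So resource $k$ has regret at most $C\sqrt{|S_k|T}$ against the best arm of $S_k$. Taking $S_k=[Q]$ gives $CK\sqrt{QT}$ without queries.

For the other bound, put $s=(T/K^2)^{1/(2m-1)}\ge1$ and $b_i=s^{1-i}/K$. Make all queries before playing. The resources are treated in parallel, so we drop the index $k$. Start with $L=0$, $S=\emptyset$ and any leader $a$. Query $i$ proceeds as follows:

- Give each arm outside $S$ an independent uniform threshold in $[L,L+b_i]$.
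- Raise $L$ to the largest accepted threshold, if there is one, and make its arm the leader.
- If $i\ge2$, move the accepting arms into $S$.

Let $L_i$ be the resulting level and put $\Psi_i=\sum_{q\notin S}(u_q-L_i)^+$. Let $L_i^{-q}\le L_i$ be the level that would result if arm $q$ were ignored. Given the past and the other thresholds, a queried arm $q$ supplies the unique largest accepted threshold with probability

$$\big(\min\{u_q,L_{i-1}+b_i\}-L_i^{-q}\big)^+/b_i.$$

These events are disjoint, and every arm left outside $S$ has $u_q\le L_{i-1}+b_i$. Hence $\mathbb E\Psi_i\le b_i$. Query $i+1$ therefore adds at most $\mathbb E\Psi_i/b_{i+1}\le s$ arms to $S$ in expectation.

At the end, $S\cup\{a\}$ has expected size at most $ms$ and contains an arm within $\Psi_m$ of the best. By Jensen's inequality, playing on this set gives regret at most $C\sqrt{msT}+Tb_m$ per resource. Since $Tb_m=\sqrt{sT}$, the bound follows. □

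## VII. Concluding Remarks

For one resource and long horizons, we have determined the exponent of $Q$ for every fixed budget of sign queries. We have also determined, up to an additive constant, the budget needed for regret $\varepsilon\sqrt T$. For several resources with one aggregate score, a fixed budget gives no improvement in order at long horizons. These are worst-case statements about an exact oracle, so they do not rule out gains on particular instances such as those tested in [1]. Our constants are large and have not been optimized.

Three questions remain open. The first is whether the factor $\ln^3(2+\psi)$ in Theorem 1 can be removed. The second is the exact rate at horizons shorter than those in Theorems 2 and 3. The third is how the recurrence (1) changes when the oracle gives no answer for thresholds close to the true utility, as with the inference ranges of [1].
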